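# Trade-off between prediction and FDR control for every design in Gaussian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the smallest worst-case predictive risk compatible with control of the false discovery rate (FDR) in Gaussian linear regression with known variance. The design is arbitrary, the variables need not be ordered, and the coefficients range over a known cone, such as the $k$-sparse vectors. At a fixed level $\alpha$, the price of FDR control is the value of a selection problem without data, in which the coefficients follow a prior that is only weakly correlated with the response. The upper and lower bounds use slightly different levels, and their logarithmic factors multiply to at most a constant times $\log^3(2p)$. For directional FDR, we deduce that selecting a whole predictive model is no harder than predicting without constraint and naming a single active variable with its sign, and conversely. This equivalence holds at a fixed level, up to logarithms and constant factors in the sparsity and the level. The main tool is a new decomposition of priors in the Gaussian model. The optimal procedures are randomized and are obtained by a minimax argument, not by an efficient algorithm.

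**Keywords:** Non-ordered variable selection · Prediction · FDR · High dimension · Minimax risk · Maximal correlation

## 1 Introduction.

### 1.1 Problem statement.

We observe
$$Y=X\beta+\sigma g,\qquad g\sim\mathcal N(0,I_n),$$
where $X$ is a deterministic $n\times p$ matrix with columns $X_1,\dots,X_p$, and $p$ may exceed $n$. The variable $j$ is active if $\beta_j\neq0$. We want to select variables that predict $X\beta$ well, while keeping the expected proportion of non-active variables among them below $\alpha$.

Prediction alone requires nothing of the design: a $k$-sparse signal can always be predicted with risk $C\sigma^2k\log(ep/k)$ [7]. Lacroix and Martin [14] studied the two goals together when the variables are ranked in advance, with the active ones first. Their FDR bounds for penalized least squares hold under arbitrary correlations, and they name the removal of the ranking as their main open direction.

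Without a ranking, the two goals can be incompatible. If two columns coincide, a good model must contain one of them, and the data cannot tell which one is active. We therefore ask: **for a given design, what is the price in prediction of controlling the FDR, and what causes it?**

### 1.2 Related works.

**The joint control of FDR and risk.** In the normal means model, Abramovich et al. [1] showed that FDR thresholding is asymptotically minimax. SLOPE controls the FDR for orthogonal designs [9] and is asymptotically minimax for orthogonal and independent Gaussian designs [21]. Song and Cheng [19] determined the order of the logarithm of the smallest FDR among rate-minimax estimators. Their results concern normal means and, under a sparsity restriction, independent Gaussian designs. Knockoffs control the FDR, and its directional version, for general low-dimensional designs [5, 6]. Their predictive performance has been analysed for independent Gaussian designs [23]. We know of no matching upper and lower bounds for an arbitrary design.

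**Data-driven orders.** Stepwise methods build an order from the data, so that each step reuses the noise that drove the earlier ones. Guarantees are typically obtained from conditions that hold uniformly over the possible paths, such as the dominance conditions of [13]. One can instead split $Y$ into independent copies [17], but $k$ steps then multiply the variance by $k$. The cost of reusing data is the subject of adaptive data analysis [10, 18], whose Bayesian form is due to Elder [12].

**Decompositions of measures.** Eldan's decomposition [11], read as conditioning on a Gaussian observation by El Alaoui and Montanari [3], bounds the average covariance of the components. We need a bound on all nonlinear functions, in each component. Our proof repeatedly lowers an information functional, in the spirit of Austin's decomposition into concentrated measures [4]. The functional is the convex-envelope gap of [25, 26]. The new point is that a decrease of this functional can be achieved *by a statistic of the data*.

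### 1.3 Main contributions.

All results assume that $\sigma$ is known and that $\beta$ lies in a known cone. They allow randomized procedures with no computational restriction.

**A characterization for every design.** We call a prior *opaque* if $Y$ explains at most half of the variance of any function of $\beta$. Let $W(\alpha)$ be the largest loss, over opaque priors, of a statistician who knows the prior and must control the FDR without seeing $Y$. Theorem 3.1 shows that the optimal risk under FDR control is the unconstrained minimax risk plus $W(\alpha)$, up to logarithms and a small relative change of $\alpha$. It covers both the usual and the directional FDR.

**What replaces the ordering.** Suppose that, for each fixed set of variables leaving enough signal unexplained, some rule names a further active variable with probability $1-\alpha/4$. Theorem 4.1 shows that this suffices to obtain a whole predictive model with FDR at most $\alpha$. The cost is logarithmic, where splitting the data would cost a factor $k$. For directional FDR over sparse vectors, Theorem 4.2 gives a necessary and sufficient condition of this kind, up to logarithms and constant factors in the sparsity and the level.

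**A general bound on the trade-off.** For every design, lowering the directional FDR from $0.05$ to $\alpha$ multiplies the risk by at most $1/\alpha$ times logarithms, provided the risk at level $0.05$ is measured at sparsity $10k/\alpha$ (Theorem 4.3).

### 1.4 Outline of the paper.

Section 2 fixes the notation. Section 3 states the characterization and evaluates it for two families of designs. Section 4 draws the consequences for non-ordered selection, and Section 5 discusses limitations. All proofs are in Section 6.

## 2 Model and notations.

The parameter set $\Theta\subset\mathbb R^p$ is a Borel cone, meaning that $t\Theta=\Theta$ for all $t>0$, and we assume $X\Theta\ne\{0\}$. Examples are $\mathbb R^p$, the set $\Theta_k$ of vectors with at most $k$ nonzero entries, and the set of vectors whose support belongs to a given model collection. By scaling we take $\sigma=1$. In general, all risks are multiplied by $\sigma^2$.

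A *claim* is a statement "$\beta_j\neq0$". In the *directional* setting, it is a statement "$\beta_j>0$" or "$\beta_j<0$". A *selection* $m$ is a set of claims about distinct variables. We write $V_m$ for the span of the corresponding columns, and
$$\mathrm{FDP}(m,\beta)=\frac{\#\{\text{claims of }m\text{ that are false at }\beta\}}{\max(|m|,1)}.$$

A *procedure* is a possibly randomized map from $Y$ to a selection $\hat m$ and a prediction $\hat\mu\in V_{\hat m}$. Its FDR is $\mathbb E_\beta\mathrm{FDP}(\hat m,\beta)$. Its predictive risk is $\mathrm{PR}=\mathbb E_\beta\|\hat\mu-X\beta\|^2$, which omits the noise of the future response. The optimal trade-off is
$$R(\alpha)=\inf\Big\{\sup_\Theta\mathrm{PR}\ :\ \sup_\Theta\mathrm{FDR}\le\alpha\Big\},\qquad\inf\emptyset=\infty .$$

Let $r$ be the minimax predictive risk over $\Theta$ without any constraint. Then $R(\alpha)\ge r$ and $1\le r\le\operatorname{rank}X$. The bound $r\geq1$ holds because $X\Theta$ contains a half-line.

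A superscript $\pm$ marks the directional setting, and a subscript $k$ means that $\Theta=\Theta_k$. A false claim remains false when a sign is attached to it, so $R\le R^\pm$.

All priors have a finite second moment. For a prior $\nu$ we write $\bar\beta=\mathbb E_\nu\beta$ and $\mathcal V(\nu)=\mathbb E_\nu\|X\beta-X\bar\beta\|^2$. We write $Y_v=X\beta+\sqrt v\,g'$ for an observation with fresh noise of variance $v$. The symbols $I$, $D$ and $\mathrm{TV}$ denote mutual information, Kullback–Leibler divergence and total variation. The letter $C$ denotes a universal constant.

## 3 Main results.

### 3.1 Intuitions.

If $X_1=X_2\neq 0$, take $\beta$ uniform on $\{ae_1,ae_2\}$. The data are independent of $\beta$, and every claim is false with probability at least $1/2$. A procedure with a small FDR must often select nothing, and it then loses $\|aX_1\|^2$. The following definition relaxes this independence.

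**Definition.** A prior $\nu$ is *$v$-opaque* if
$$\operatorname{Var}\big(\mathbb E[\varphi(\beta)\mid Y_v]\big)\le\tfrac12\operatorname{Var}\varphi(\beta)\qquad\text{for all }\varphi\in L^2(\nu).$$
It is *opaque* if this holds with $v=1$.

Equivalently, the maximal correlation between $\beta$ and $Y_v$ is at most $1/\sqrt2$. The mutual information between them may still be very large.

Now define the problem without data:
$$w(\nu,\alpha)=\min\Big\{\mathbb E\operatorname{dist}^2(X\bar\beta,V_m)\ :\ m\text{ random and independent of }\beta\sim\nu,\ \ \mathbb E\,\mathrm{FDP}(m,\beta)\le\alpha\Big\},$$
$$W(\alpha)=\sup\{w(\nu,\alpha):\ \nu\text{ is an opaque prior on }\Theta\}.$$
The first problem is a finite linear program. It depends on $\nu$ only through $X\bar\beta$ and the probability that each claim is false.

It is natural to expect that opaque priors give lower bounds. The harder statement is that there is no other obstruction. Conditioning on $Y$ does not prove this, because a posterior may hesitate between distant values that a second observation would separate. We shall condition on a coarser statistic.

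### 3.2 Bounds on the predictive risk under FDR control.

For $\alpha,\varepsilon\in(0,1)$, put
$$N=\Big\lceil 8+\log_2\frac{r}{(\varepsilon\alpha)^2}\Big\rceil,\qquad L=\log\frac{16p}{\varepsilon\alpha}\cdot\log^2\frac{72}{\varepsilon\alpha}.$$

**Theorem 3.1.** *For every design $X$, every cone $\Theta$ and all $\alpha,\varepsilon\in(0,1)$, in both the usual and the directional setting,*
$$\max\Big\{r,\ \frac{\varepsilon^2}{400L}\,W\big((1+\varepsilon)\alpha\big)\Big\}\ \le\ R(\alpha)\ \le\ \frac{300N^2}{\varepsilon}\Big(r+W\big((1-\varepsilon)\alpha\big)\Big).$$

The proof is in Subsection 6.3. For fixed $\alpha$ and $\varepsilon$, the product $N^2L$ is of order $\log^2(2r)\log(2p)\le\log^3(2p)$. The constraint in $R(\alpha)$ is exact: the FDR is at most $\alpha$ at every point of $\Theta$, with no condition on the size of the coefficients.

The upper bound rests on the following decomposition, which does not involve the FDR.

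**Theorem 3.2.** *Let $\pi$ be a finitely supported prior on $\Theta$ and let $M\ge1$ be an integer. There exist a finite-valued randomized statistic $T$ of $Y$ and $4M^2$-opaque priors $\nu_t$ on the support of $\pi$ with the following property. If $\pi_t$ is the law of $\beta$ given $T=t$, then*
$$\mathbb E\,\mathrm{TV}(\pi_T,\nu_T)\le2^{1-M/2}\sqrt r,\qquad\mathbb E\,\mathcal V(\pi_T)\le2Mr.$$

The proof is in Subsection 6.2. The error decreases exponentially in $M$, while the noise variance grows only like $M^2$.

### 3.3 Illustrations of the main result.

For a matrix $X$ of full column rank, let $s_j^2=((X^\top X)^{-1})_{jj}$ be the variance of the $j$th least-squares coefficient, and set
$$G(X)=\max_{\xi\in\{-1,1\}^p}\Big\|\sum_j\xi_js_jX_j\Big\|^2 .$$
This is the largest signal whose coefficients all lie within one standard error of zero. Averaging over $\xi$ gives $G(X)\ge p$.

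**Proposition 3.3.** *Let $0<\alpha\le0.15$.*

1. *If $X$ has full column rank and $\Theta=\mathbb R^p$, then*
$$G(X)/8\le W^\pm(\alpha)\le2\log^2(6/\alpha)\,G(X).$$
2. *Let $k\le p$. Suppose that $\|Xh\|^2\ge\lambda_-\|h\|^2$ on $\Theta_{2k}$, with $\lambda_->0$, and that $\|Xh\|^2\le\lambda_+\|h\|^2$ on $\Theta_k$. Then, with $X_S$ the submatrix of columns in $S$,*
$$\max_{|S|=k}G(X_S)/8\le W_k^\pm(\alpha)\le\frac{4\lambda_+}{\alpha\lambda_-}\,r_k .$$

The proof is in Subsection 6.4. For fixed $\alpha\le0.1$ and $\Theta=\mathbb R^p$, the directional risk of every full-rank design is therefore $G(X)$ up to logarithms.

The second part allows $p\gg n$. Suppose that the columns have unit norm, that $\lambda_-$ is bounded away from zero, and that some $k$ columns have pairwise inner products at least $c>0$. Then $G(X_S)\ge ck^2$ for these columns, and one can take $\lambda_+=k$. Hence $R_k^\pm(\alpha)$ is of order $k^2$ up to logarithms, whereas $r_k\le Ck\log(ep/k)$. A lower bound on the sparse eigenvalues does not make the two goals compatible.

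## 4 Trade-off between PR and FDR for non-ordered variables.

In this section $0<\alpha\le1/4$, and $N$ and $L$ are evaluated at $\varepsilon=1/2$. The proofs are in Subsection 6.5.

### 4.1 Selecting the next variable.

Let $\rho_{\rm next}(\alpha)$ be the infimum of the $\rho>0$ with the following property. For each set $A\subsetneq\{1,\dots,p\}$, there is a randomized rule $J_A(Y)\notin A$ such that
$$\mathbb P_\beta(\beta_{J_A}=0)\le\alpha\qquad\text{whenever }\beta\in\Theta\text{ and }\operatorname{dist}(X\beta,V_A)\ge\rho .$$
The set $A$ is fixed in this requirement. Nothing is assumed about the behaviour of $J_A$ when $A$ depends on $Y$.

**Theorem 4.1.** *For every design and every cone, the usual FDR satisfies*
$$R(\alpha)\le CN^2L\,\big(r+\rho_{\rm next}(\alpha/4)^2\big).$$

In the ordered setting of [14], every support has the form $\{1,\dots,d\}$. The first index outside $A$ is then active as soon as $X\beta\notin V_A$, so $\rho_{\rm next}=0$ for every design. The theorem shows that this known next variable can be replaced by a fallible guess computed from the same data.

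### 4.2 From one discovery to a whole model.

Let $\rho_k(\alpha)$ be the infimum of the $\rho>0$ for which some randomized rule outputs exactly one directional claim, and this claim is false with probability at most $\alpha$ whenever $\beta\in\Theta_k$ and $\|X\beta\|\ge\rho$.

**Theorem 4.2.** *For every design and every integer $k\ge1$,*
$$\max\big\{r_k,\ \alpha\,\rho_k(2\alpha)^2\big\}\ \le\ R_k^\pm(\alpha)\ \le\ CN^2L\,\big(r_k+\rho_{3k}(\alpha/4)^2\big).$$

At a fixed level, and up to the displayed changes of $k$ and $\alpha$, near-minimax prediction is thus compatible with directional FDR control exactly when one variable can be named as soon as $\|X\beta\|^2$ exceeds $r_k$ by a polylogarithmic factor.

### 4.3 Changing the level.

**Theorem 4.3.** *For every design and every integer $k\ge1$,*
$$R_k^\pm(\alpha)\le\frac{CN^2\log(2p)}{\alpha}\,R^\pm_{10k/\alpha}(0.05).$$

The direct way to lower an error rate is to repeat a procedure and vote. This is not available here, since repetitions may return different correct answers. The proof amplifies the prior instead of the procedure, which Theorem 3.1 makes legitimate.

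## 5 Conclusions.

For every design, the conflict between prediction and FDR control comes from opaque priors, up to logarithmic factors. An ordering of the variables removes this conflict because it names the next active variable. Any rule that does so with error probability $\alpha/4$ is enough, at the price of its own signal threshold and of logarithms.

Several limitations remain. The procedures come from the minimax theorem and are not claimed to be computable in polynomial time. They use $\sigma$ and $\Theta$, so they do not adapt to the variance or to the sparsity, and the selected set need not belong to a prescribed collection. We do not know the optimal powers of the logarithms. Finally, Theorem 3.1 is two-sided for both notions of FDR, but the one-variable equivalence is proved only for the directional one.

## 6 Proofs of theoretical results.

### 6.1 Properties of opaque priors.

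For a prior $\nu$, let $m_\alpha(\nu)$ be the set of claims that are false with $\nu$-probability at most $\alpha$. For $\alpha<1/2$ it contains at most one claim per variable, so it is a selection.

**Lemma 6.1.** *Let $\nu$ be a $v$-opaque prior on $\Theta$.*

1. *$\mathcal V(\nu)\le2vr$ and $w(\nu,\alpha)\le vW(\alpha)$. The supremum of $w(\nu,\alpha)$ over $v$-opaque priors on $\Theta$ equals $vW(\alpha)$.*
2. *If $f$ is $\ell$-Lipschitz and $U=f(Y_v)$, then $\mathbb E\exp\big(\pm(U-\mathbb EU)/(\ell\sqrt{2v})\big)\le3$.*
3. *For $\alpha<1/2$, we have $w(\nu,\alpha)\le\operatorname{dist}^2(X\bar\beta,V_{m_\alpha(\nu)})$.*
4. *If every claim is false with probability at least $2\alpha$, then $w(\nu,\alpha)\ge\|X\bar\beta\|^2/2$.*

*Proof.* (1) Since $\Theta$ is a cone, the minimax risk at noise variance $v$ is $vr$. Applying opacity to each coordinate of $X\beta$ gives
$$\mathcal V(\nu)\le\mathbb E\|X\beta-\mathbb E[X\beta\mid Y_v]\|^2+\mathcal V(\nu)/2\le vr+\mathcal V(\nu)/2 .$$
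The other statements follow because $\nu$ is $v$-opaque if and only if the law of $\beta/\sqrt v$ is opaque.

(2) The conditional expectations given $\beta$ and given $Y_v$ are adjoint on centred functions. Hence $\operatorname{Var}\mathbb E[U\mid\beta]\le\frac12\operatorname{Var}U$. The Gaussian Poincaré inequality, applied given $\beta$, yields
$$\operatorname{Var}U\le v\,\mathbb E\|\nabla f(Y_v)\|^2+\tfrac12\operatorname{Var}U .$$
So the law of $Y_v$ has Poincaré constant at most $2v$. Under a Poincaré inequality with constant $K$, every centred 1-Lipschitz function $f$ satisfies $\mathbb Ee^{f/\sqrt K}\le3$ [8, Proposition 4.1].

(3) The selection $m_\alpha(\nu)$ is feasible.

(4) Every feasible $m$ is empty with probability at least $1/2$. ∎

The next lemma says that, under an opaque prior, looking at the data barely lowers the FDR.

**Lemma 6.2.** *Let $\alpha,\varepsilon\in(0,1)$ and $v=\varepsilon^2/(128L)$, and let $\beta$ follow a $v$-opaque prior on $\mathbb R^p$. Let $\hat m$ be any selection computed from $Y$, and let $m'$ have the same law as $\hat m$ and be independent of $\beta$. Then*
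$$\mathbb E\,\mathrm{FDP}(\hat m,\beta)\ge(1-\varepsilon/4)\,\mathbb E\,\mathrm{FDP}(m',\beta)-\varepsilon\alpha/4 .$$

*Proof.* Put $\delta=\varepsilon\alpha/(16p)$ and $\zeta=\varepsilon\alpha/8$. Fix a claim $c$, and let $B_c$ be the event that it is false. Define
$$f(y)=\mathbb E\Big[\frac{\mathbf 1\{c\in\hat m\}}{\max(|\hat m|,1)}\,\Big|\,Y=y\Big]\in[0,1],\qquad a_c=\mathbb Ef(Y).$$
Write $Y=Y_v+\sqrt{1-v}\,g''$ and $h(y)=\mathbb Ef(y+\sqrt{1-v}\,g'')$. We may assume $h>0$, since otherwise $f=0$ almost everywhere.

Write $f$ for $f(y+\sqrt{1-v}\,g'')$, so that $\nabla h=\mathbb E[g''f]/\sqrt{1-v}$. For a unit vector $u$ and $t>0$, Jensen's inequality gives
$$\exp\big(t\,\mathbb E[\langle u,g''\rangle f]/h\big)\le\mathbb E[e^{t\langle u,g''\rangle}f]/h\le e^{t^2/2}/h .$$
Optimizing in $t$ and using $v\le1/2$, we get $\|\nabla h\|\le2h\sqrt{\log(1/h)}$. The map $x\mapsto x\sqrt{\log(1/x)}$ increases on $(0,\delta]$. It follows that $\log(h+\delta)$ is $2\sqrt{\log(1/\delta)}$-Lipschitz.

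Let $U=\log(h(Y_v)+\delta)$ and $\lambda=2\sqrt{2v\log(1/\delta)}$. The choice of $v$ gives $\lambda\log(9/\zeta)=\varepsilon/4$, and in particular $\lambda\le1$. By Lemma 6.1(2), together with the inequalities of Jensen and Markov,
$$a_c+\delta=\mathbb Ee^U\le3^\lambda e^{\mathbb EU},\qquad\mathbb P\big(U<\mathbb EU-\lambda\log(3/\zeta)\big)\le\zeta .$$
So, outside an event of probability at most $\zeta$,
$$h(Y_v)+\delta\ge a_c(\zeta/9)^\lambda\ge(1-\varepsilon/4)a_c .$$
Since $h\ge0$, we obtain
$$\mathbb E[f(Y)\mathbf 1_{B_c}]=\mathbb E[h(Y_v)\mathbf 1_{B_c}]\ge(1-\varepsilon/4)\,a_c\,\mathbb P(B_c)-\zeta a_c-\delta .$$
Now sum over the claims, of which there are at most $2p$. We have $\sum_ca_c\le1$, $\sum_ca_c\mathbb P(B_c)=\mathbb E\,\mathrm{FDP}(m',\beta)$ and $\zeta+2p\delta=\varepsilon\alpha/4$. ∎

### 6.2 The decomposition.

For a finitely supported prior $\pi$, define
$$\Delta_{\kappa,v}(\pi)=\max_F\big\{I(F;Y_v)-\kappa I(F;\beta)\big\},$$
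where $F$ ranges over finite-valued variables that are conditionally independent of $Y_v$ given $\beta$.

Let $\Psi(\pi)=I(\beta;Y_v)-\kappa H(\pi)$, where $H$ is the entropy, and let $\pi_F$ be the law of $\beta$ given $F$. The expression to be maximized equals $\Psi(\pi)-\mathbb E\Psi(\pi_F)$. So $\Delta_{\kappa,v}$ is the gap between the continuous function $\Psi$ and its convex envelope on a simplex, and the maximum is attained by Carathéodory's theorem.

By data processing, $0\le\Delta_{\kappa,v}\le I(\beta;Y_v)$, and $\Delta_{\kappa,v}$ is nonincreasing in $v$. If $E$ is any admissible variable, we may append to it an optimal $F$ for each $\pi_E$. The chain rule then gives
$$I(E;Y_v)-\kappa I(E;\beta)+\mathbb E\,\Delta_{\kappa,v}(\pi_E)\le\Delta_{\kappa,v}(\pi).\tag{6.1}$$

We abbreviate $\Delta_v=\Delta_{1/4,v}$. An optimal $F$ depends on $\beta$ and is not available to the statistician. The key lemma shows that a guess of $F$ made from the data does as well, against slightly less noise.

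**Lemma 6.3.** *Let $v\ge s>0$ and $Z=X\beta+\sqrt s\,g$. There is a finite-valued randomized statistic $E$ of $Z$ such that*
$$\mathbb E\,\Delta_{v+4s}(\pi_E)\le\tfrac12\Delta_v(\pi).$$

*Proof.* Let $F$ attain $\Delta_{v+4s}(\pi)$, and take it conditionally independent of $Z$ given $\beta$. Given $Z$, draw $\hat F$ from the conditional law of $F$ given $Z$, independently of everything else. Then $(\hat F,Z)$ has the law of $(F,Z)$, and $\hat F$ depends on $\beta$ only through $Z$. Therefore
$$I(\hat F;\beta)+I(\hat F;Z\mid\beta)=I(\hat F;Z)=I(F;Z)\le I(F;\beta).\tag{6.2}$$

We use two inequalities involving the quadratic Wasserstein distance $\mathsf W_2$. The first is Talagrand's inequality [22]:
$$\mathsf W_2^2\big(P,\mathcal N(\mu,sI)\big)\le2s\,D\big(P\,\|\,\mathcal N(\mu,sI)\big).$$
The second is a case of the shifted composition rule [2]. With $\gamma_u=\mathcal N(0,uI)$,
$$D(P'*\gamma_u\,\|\,Q*\gamma_u)\le D(P\|Q)+\frac{\mathsf W_2^2(P,P')}{2u}.\tag{6.3}$$
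To check (6.3), take an optimal coupling $(x,x')$ of $P$ and $P'$, a variable $z\sim Q$ and an independent $\xi\sim\gamma_u$. By the chain rule and convexity, the divergence of the law of $(x,x'+\xi)$ from that of $(z,z+\xi)$ is at most the right-hand side. Then keep only the second coordinates.

Let $\xi\sim\gamma_{v-s}$ be independent noise. Let $P'_f$ and $P_f$ be the laws, given $\hat F=f$, of $Z+\xi$ and of a fresh observation $Y_v$. Let $Q$ be the law of $Y_v$. Apply Talagrand's inequality to the law of $Z$ given $(\beta,\hat F)$, add the same $\xi$ to both sides of the coupling, and average. This gives
$$\mathbb E\,\mathsf W_2^2(P_{\hat F},P'_{\hat F})\le2s\,I(\hat F;Z\mid\beta).$$
Because $(\hat F,Z)$ and $(F,Z)$ have the same law,
$$I(F;Y_{v+4s})=\mathbb E\,D\big(P'_{\hat F}*\gamma_{4s}\,\|\,Q*\gamma_{4s}\big).$$
So (6.3) yields
$$I(F;Y_{v+4s})\le I(\hat F;Y_v)+\tfrac14I(\hat F;Z\mid\beta).$$
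Combining this with (6.2),
$$I(\hat F;Y_v)-\tfrac14I(\hat F;\beta)\ \ge\ I(F;Y_{v+4s})-\tfrac14I(F;\beta)\ =\ \Delta_{v+4s}(\pi).$$
By (6.1) and monotonicity in $v$, we conclude that
$$\Delta_{v+4s}(\pi)+\mathbb E\,\Delta_{v+4s}(\pi_{\hat F})\le\Delta_v(\pi).$$
One of the two terms on the left is at most $\Delta_v(\pi)/2$. Take $E$ constant if it is the first, and $E=\hat F$ otherwise. ∎

**Lemma 6.4.** *For every finitely supported $\pi$, there is a $v$-opaque prior $\nu$ on its support such that $\mathrm{TV}(\pi,\nu)\le\sqrt{2\Delta_v(\pi)}$.*

*Proof.* Let $F$ attain $\Delta_{1/2,v}(\pi)$. Then
$$I(F;Y_v)-\tfrac12I(F;\beta)\ge0\qquad\text{and}\qquad I(F;Y_v)-\tfrac14I(F;\beta)\le\Delta_v(\pi).$$
Hence $\mathbb E\,D(\pi_F\|\pi)=I(F;\beta)\le4\Delta_v(\pi)$. Choose a component $\nu=\pi_f$ of positive weight with $D(\nu\|\pi)\le4\Delta_v(\pi)$. Pinsker's inequality gives the bound on $\mathrm{TV}$.

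By (6.1) and the optimality of $F$, we have $\Delta_{1/2,v}(\nu)=0$. Under $\nu$, take a centred function $\varphi$ and a sign $F'$ with $\mathbb P(F'=\pm1\mid\beta)=(1\pm t\varphi(\beta))/2$. As $t\to0$,
$$I(F';\beta)=\tfrac{t^2}2\,\mathbb E\varphi^2+O(t^4),\qquad I(F';Y_v)=\tfrac{t^2}2\,\mathbb E\big(\mathbb E[\varphi\mid Y_v]\big)^2+O(t^4).$$
Since $I(F';Y_v)\le\frac12I(F';\beta)$, the prior $\nu$ is $v$-opaque. ∎

**Proof of Theorem 3.2.** Draw independent standard Gaussian vectors $g_0,\dots,g_{M-1}$, with average $\bar g$, and set $Z_i=Y+\sqrt M(g_i-\bar g)$. Given $\beta$, the $Z_i$ are independent with law $\mathcal N(X\beta,MI)$.

Let $T_0$ be a draw from the posterior of $\beta$ given $Z_0$. The quantity $\mathbb E\|X\beta-XT_0\|^2$ is twice the Bayes risk, so $\mathbb E\,\mathcal V(\pi_{T_0})\le2Mr$. Every prior satisfies $I(\beta;Y_M)\le\mathcal V/(2M)$, and therefore $\mathbb E\,\Delta_M(\pi_{T_0})\le r$.

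For $i=1,\dots,M-1$, apply Lemma 6.3 to the prior $\pi_{T_{i-1}}$ and the observation $Z_i$, with $s=M$ and $v=M+4M(i-1)$. This is allowed because $Z_i$ is independent of $T_{i-1}$ given $\beta$. Append the resulting statistic to $T_{i-1}$ to form $T_i$.

Set $T=T_{M-1}$. Since $M+4M(M-1)\le4M^2$, we obtain
$$\mathbb E\,\Delta_{4M^2}(\pi_T)\le2^{1-M}r .$$
Lemma 6.4 and Jensen's inequality give the first bound of the theorem. The second holds because $T$ includes $T_0$. ∎

### 6.3 General bounds.

**Proof of the lower bound in Theorem 3.1.** Consider a procedure with $\mathrm{FDR}\le\alpha$ and $\mathrm{PR}\le R$ on $\Theta$, so that $R\geq r$. Let $v=\varepsilon^2/(128L)$, let $\nu$ be $v$-opaque on $\Theta$, and let $m'$ be as in Lemma 6.2. That lemma gives
$$\mathbb E\,\mathrm{FDP}(m',\beta)\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\alpha\le(1+\varepsilon)\alpha .$$
Since $m'$ has the law of $\hat m$, Lemma 6.1(1) gives
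$$\mathbb E\operatorname{dist}^2(X\bar\beta,V_{m'})\le\mathbb E\|X\bar\beta-\hat\mu\|^2\le2R+2\mathcal V(\nu)\le2R+4vr\le3R .$$
Taking the supremum over $\nu$ yields $vW((1+\varepsilon)\alpha)\le3R$. ∎

**Proof of the upper bound in Theorem 3.1.** Write $\alpha'=(1-\varepsilon)\alpha$ and $W=W(\alpha')$, which we may assume finite. Fix a finitely supported prior $\pi$ and apply Theorem 3.2 with $M=N$. Let $\mu_t$ and $\mu'_t$ be the means of $X\beta$ under $\pi_t$ and $\nu_t$, and let $d_t=\mathrm{TV}(\pi_t,\nu_t)$. Given $T=t$, proceed as follows.

- If $d_t>1/2$, select all the variables, with arbitrary signs, and set $\hat\mu=\mu_t$.
- If $d_t\le1/2$, draw $\hat m$ from a minimizer in $w(\nu_t,\alpha')$, and let $\hat\mu$ be the projection of $\mu_t$ onto $V_{\hat m}$.

In both cases the conditional expectation of the FDP is at most $\alpha'+2d_t$. By the choice of $N$, the FDR averaged over $\pi$ is at most $\alpha'+\varepsilon\alpha/4$.

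In the first case the conditional risk is $\mathcal V(\pi_t)$. In the second, couple $\beta\sim\pi_t$ and $\beta'\sim\nu_t$ so that they agree with probability at least $1/2$. On that event, $\mu_t-\mu_t'=(X\beta'-\mu_t')-(X\beta-\mu_t)$. The Cauchy–Schwarz inequality then gives
$$\|\mu_t-\mu'_t\|^2\le4\big(\mathcal V(\pi_t)+\mathcal V(\nu_t)\big).$$
Using Lemma 6.1(1) with $v=4N^2$, the conditional risk is
$$\mathcal V(\pi_t)+\mathbb E\operatorname{dist}^2(\mu_t,V_{\hat m})\ \le\ \mathcal V(\pi_t)+2\|\mu_t-\mu_t'\|^2+2w(\nu_t,\alpha')\ \le\ 9\mathcal V(\pi_t)+64N^2r+8N^2W .$$
Since $\mathbb E\,\mathcal V(\pi_T)\le2Nr$ and $N\ge8$, the PR averaged over $\pi$ is at most $B=67N^2(r+W)$.

Now consider the single loss
$$\mathrm{FDP}(\hat m,\beta)+\frac{\varepsilon\alpha}{4B}\,\|\hat\mu-X\beta\|^2 .$$
We have shown that its Bayes risk is at most $(1-\varepsilon/2)\alpha$ for every finitely supported prior.

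We use the minimax theorem in the following form ([16, Chapter 2], [20, §46]). Suppose that the experiment is dominated, that the decision space is a finite disjoint union of Euclidean spaces, and that for each parameter the loss is nonnegative, continuous and tends to infinity at infinity. Then the minimax risk over randomized procedures equals the supremum of the Bayes risks of finitely supported priors.

These conditions hold here. Some procedure therefore has expected loss at most $\alpha$ at every $\beta\in\Theta$. Both terms of the loss are nonnegative, so this procedure has $\mathrm{FDR}\le\alpha$ and $\mathrm{PR}\le4B/\varepsilon$. ∎

### 6.4 Illustrations.

We use two classical facts. The maximal correlation of a bivariate Gaussian pair is the absolute value of its correlation [15]. The maximal correlation of a family of independent pairs is the largest of their maximal correlations [24].

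**Proof of Proposition 3.3.** *Lower bounds.* Let $X_S$ have full column rank, with standard errors $s_j$ and optimal signs $\xi_j$ in $G(X_S)$. Put $b_j=\xi_js_j/2$, and take
$$\beta_S\sim\mathcal N\big(b,(X_S^\top X_S)^{-1}\big),\qquad\beta_{S^c}=0 .$$
Then $X\beta-X_Sb$ is standard Gaussian on $V_S$, so the two facts show that this prior is opaque. Every directional claim is false with probability at least $\mathbb P(\mathcal N(0,1)\le-1/2)>0.3\ge2\alpha$. Lemma 6.1(4) gives $W^\pm(\alpha)\ge G(X_S)/8$.

*Upper bounds.* Let $\nu$ be opaque, and let $A$ be the set of variables that do not appear in $m_\alpha(\nu)$. By Lemma 6.1(3), $w(\nu,\alpha)\le\|X_A\bar\beta_A\|^2$. For $j\in A$, both $\nu(\beta_j\le0)$ and $\nu(\beta_j\ge0)$ exceed $\alpha$.

In case 1, the $j$th least-squares coefficient is an $s_j$-Lipschitz function of $Y$ with mean $\bar\beta_j$. For $j\in A$, it takes each sign with probability at least $\alpha/2$. Lemma 6.1(2) and Markov's inequality give $|\bar\beta_j|\le\sqrt2\,s_j\log(6/\alpha)$. A convex function on a box is maximal at a vertex, so $\|X_A\bar\beta_A\|^2\le2\log^2(6/\alpha)G(X)$.

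In case 2, let $\beta'$ be an independent copy of $\beta$. For $j\in A$ we have $\mathbb E(\beta_j-\beta_j')^2\ge\alpha\,\mathbb E\beta_j^2$. Hence
$$\|X_A\bar\beta_A\|^2\le\lambda_+\mathbb E\|\beta_A\|^2\le\frac{\lambda_+}{\alpha\lambda_-}\mathbb E\|X(\beta-\beta')\|^2=\frac{2\lambda_+}{\alpha\lambda_-}\mathcal V(\nu)\le\frac{4\lambda_+}{\alpha\lambda_-}\,r_k.\qquad∎$$

### 6.5 Non-ordered variables.

Throughout this subsection $\varepsilon=1/2$. Put $v=1/(512L)$.

**Lemma 6.5.** *Let $\beta$ follow a $v$-opaque prior, let $V$ be a subspace of $\mathbb R^n$, and let $\rho>0$. Suppose that a rule outputs one claim, chosen among claims that are each false with prior probability at least $\alpha$. Suppose also that, for almost every $\beta$ with $\operatorname{dist}(X\beta,V)\ge\rho$, the rule errs with probability at most $\alpha/2$. Then $\operatorname{dist}(X\bar\beta,V)\le\rho+1$.*

*Proof.* By Lemma 6.2, the rule errs with probability at least $7\alpha/8-\alpha/8=3\alpha/4$. Hence $\operatorname{dist}(X\beta,V)<\rho$ with probability at least $\alpha/4$.

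Let $d=\operatorname{dist}(X\bar\beta,V)$, and assume $d>\rho$. Let $u\perp V$ be the unit vector with $\langle u,X\bar\beta\rangle=d$. Since $\langle u,X\beta\rangle\le\operatorname{dist}(X\beta,V)$ and the noise is symmetric, $\mathbb P(\langle u,Y_v\rangle\le\rho)\ge\alpha/8$. By Lemma 6.1(2), this probability is at most $3e^{-(d-\rho)/\sqrt{2v}}$. Thus
$$d\le\rho+\sqrt{2v}\,\log(24/\alpha)\le\rho+1.\qquad∎$$

**Proof of Theorem 4.1.** Let $\nu$ be $v$-opaque on $\Theta$, let $A$ be the set of variables in $m_\alpha(\nu)$, and let $\rho>\rho_{\rm next}(\alpha/2)$. If $A$ contains every variable, then $w(\nu,\alpha)=0$. Otherwise, apply Lemma 6.5 to the rule $J_A$ and the subspace $V_A$. With Lemma 6.1(3), it gives $w(\nu,\alpha)\le(\rho+1)^2$. By Lemma 6.1(1),
$$W(\alpha)\le512L\,\big(1+\rho_{\rm next}(\alpha/2)\big)^2 .$$
Use this at level $\alpha/2$ in Theorem 3.1. Halving the level changes $L$ by a bounded factor, and $r\ge1$. ∎

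**Proof of Theorem 4.2.** *Lower bound.* Take a procedure with directional FDR at most $\alpha$ and $\mathrm{PR}\le R$ on $\Theta_k$. Output a uniformly chosen claim of $\hat m$, or an arbitrary claim if $\hat m=\emptyset$. In the latter case $\hat\mu=0$, so $\mathbb P_\beta(\hat m=\emptyset)\le R/\|X\beta\|^2$. The error probability is thus at most $2\alpha$ when $\|X\beta\|^2\ge R/\alpha$. Hence $\alpha\rho_k(2\alpha)^2\le R$.

*Upper bound.* Let $\nu$ be $v$-opaque on $\Theta_k$, and let $m=m_\alpha(\nu)$. We have
$$(1-\alpha)|m|\le\sum_j\nu(\beta_j\ne0)\le k,$$
so $|m|\le2k$. Let $b_j$ be a median of $\beta_j$ if the variable $j$ appears in $m$, and let $b_j=0$ otherwise.

The vector $h=\beta-b$ lies in $\Theta_{3k}$, and its law is $v$-opaque. Every directional claim about $h$ is false with probability at least $\alpha$. This follows from the median property for the variables of $m$, and from the definition of $m$ for the others.

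Apply Lemma 6.5 to $h$, with $V=\{0\}$ and any $\rho>\rho_{3k}(\alpha/2)$. It gives $\|X\bar\beta-Xb\|\le\rho+1$. Since $Xb\in V_m$, we obtain
$$W_k^\pm(\alpha)\le512L\,\big(1+\rho_{3k}(\alpha/2)\big)^2 .$$
We conclude as in the proof of Theorem 4.1. ∎

**Proof of Theorem 4.3.** We first prove that
$$W_k^\pm(\alpha)\le\frac{20}{\alpha}\,W^*,\qquad\text{where }W^*=W^\pm_{5k/\alpha}(1/10).\tag{6.4}$$

Let $\nu$ be opaque on $\Theta_k$, and let $m=m_\alpha(\nu)$. Let $b$ be a vector of coordinatewise medians, with $b_j=0$ whenever $0$ is a median. Then $b\in\Theta_{2k}$. Let $a$ be obtained from $b$ by setting to zero the coordinates that appear in $m$. Since $X(b-a)\in V_m$,
$$w(\nu,\alpha)\le2\|X(\bar\beta-b)\|^2+2\|Xa\|^2 .$$

The law of $\beta-b$ is an opaque prior on $\Theta_{3k}$, under which every claim is false with probability at least $1/2$. By Lemma 6.1(4), $\|X(\bar\beta-b)\|^2\le2W^*$.

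For the second term, let $t=\lceil2/\alpha\rceil$. Let $\delta^1,\dots,\delta^t$ be independent, each being the difference of two independent draws from $\nu$, and set $S=\sum_i\delta^i$.

Suppose that $a_j>0$; the case $a_j<0$ is symmetric. Then $\nu(\beta_j\ge a_j)\ge1/2$ and $\nu(\beta_j\le0)>\alpha$, so $\mathbb P(|\delta^i_j|\ge a_j)\ge\alpha$. Lévy's inequality for independent symmetric variables gives
$$\mathbb P(S_j\le-a_j)=\tfrac12\mathbb P(|S_j|\ge a_j)\ge\tfrac14\mathbb P\big(\max_i|\delta^i_j|\ge a_j\big)\ge\tfrac14(1-e^{-2})>\tfrac15 .$$
Together with the symmetry of $S$, this shows that every directional claim about $a+S$ is false with probability at least $1/5$.

The vector $a+S$ has mean $a$ and at most $2k(t+1)\le5k/\alpha$ nonzero entries. Its law is $2t$-opaque. Indeed, observe each of the $2t$ draws with its own unit noise. By [24], the maximal correlation between the draws and these observations is at most $1/\sqrt2$. The signed sum of the observations, shifted by $Xa$, is an observation of $X(a+S)$ with noise variance $2t$.

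Parts (1) and (4) of Lemma 6.1 now give $\|Xa\|^2\le4tW^*$. Hence $w(\nu,\alpha)\le(4+8t)W^*\le20W^*/\alpha$, which proves (6.4).

Finally, put $k'=10k/\alpha$. The upper bound of Theorem 3.1 and (6.4) at level $\alpha/2$ give
$$R_k^\pm(\alpha)\le600N^2\Big(r_k+\frac{40}{\alpha}\,W^\pm_{k'}(1/10)\Big).$$
We have $r_k\le R^\pm_{k'}(0.05)$. Since $W^\pm_{k'}$ is nonincreasing, the lower bound of Theorem 3.1 gives
$$W^\pm_{k'}(1/10)\le W^\pm_{k'}(0.075)\le C\log(2p)\,R^\pm_{k'}(0.05).\qquad∎$$
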